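# Immunizing a quadratic constraint against implementation errors in two or three ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex quadratic constraint has a conic quadratic robust counterpart when the implementation error ranges over one ellipsoid, because the two matrices involved are simultaneously diagonalizable. We ask what simultaneous diagonalizability yields for a strictly convex constraint when the error ranges over an intersection of ellipsoids. For two ellipsoids and simultaneously diagonalizable data in general position, we prove that the robust counterpart has an exact semidefinite representation. The proof gives no bound on its size. Conic quadratic constraints do not always suffice: for every $m$ there are such data, in dimension at most $20m+11$, for which every representation needs a linear matrix inequality of order larger than $m$. For three ellipsoids there are diagonal data for which no semidefinite representation exists. Both negative results persist under all small perturbations of the data.

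**Keywords:** conic quadratic program, implementation error, robust optimization, semidefinite representation, simultaneous diagonalizability, S-lemma

## 1 Introduction

A computed solution $x$ is often realized as $x+a$, where the implementation error $a$ is only known to lie in a set $Z$. The *robust counterpart* (RC) of a constraint requires it to hold for every such error. Ben-Tal and den Hertog [2] proved that the RC of a convex quadratic constraint is conic quadratic if $Z$ is an ellipsoid. The reason is that the matrices of the constraint and of the ellipsoid are *simultaneously diagonalizable* (SD).

They also treated the intersection of two ellipsoids, under two assumptions: the three matrices are SD, and one of two Lagrange multipliers vanishes [2, Assumption 7]. An example in [2] shows that their formulation fails without the second assumption. That assumption is awkward for an RC, since the multipliers depend on the decision $x$. This raises the question whether SD alone yields some other exact formulation, and of what kind.

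In this paper we answer this question for strictly convex constraints, apart from two-ellipsoid data in special position.

1. For two ellipsoids and SD data in general position (Assumption 5), the RC has an exact semidefinite representation (Theorem 8). No condition on the multipliers is needed. This is an existence result, without a bound on the size.
2. For every $m$ there are data of this kind, in dimension $n\le 20m+11$, whose RC cannot be represented by any number of linear matrix inequalities (LMIs) of order at most $m$ (Theorem 11). In particular, the conic quadratic result of [2] is false without an assumption beyond SD, whatever formulation is used.
3. For three ellipsoids there are diagonal data whose RC has no semidefinite representation (Theorem 12).

The last two statements hold on open sets of data. They do not stem from computational hardness: for a fixed number of ellipsoids, the worst case can be approximated to any accuracy in polynomial time [4].

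Finding the worst error in two ellipsoids is the Celis–Dennis–Tapia problem. Exact semidefinite formulations are known for an ellipsoid cut by a half-space [17] and for two Euclidean balls [7]. Sufficient conditions for exactness of the standard relaxation, in particular for diagonal data, are given in [9] and [18]. The stronger relaxations in [8] are not guaranteed to be exact. The convex hulls of three quadratic inequalities described in [5] and [10] require that the three quadrics have no common real zero, whereas such zeros are the source of the difficulty here. Our lower bounds build on the obstructions of Fawzi [11], Averkov [1] and Scheiderer [16]. These concern cones of matrices and polynomials, and the main work is to produce such cones from a single diagonal constraint.

The paper is organized as follows. Section 2 contains the tools. Section 3 proves the positive result, and Section 4 the two negative ones. Section 5 lists what remains open.

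## 2 Semidefinite representations

### 2.1 The robust counterpart

We consider the set

$$X=\{x\in\mathbb R^n:\ (x+a)^TD(x+a)\le f\quad\forall a\in Z\},\qquad Z=\{a:\ q_i(a)\le0,\ i=1,\dots,k\},$$

in which $D\succ0$ and $q_i(a)=(a-c_i)^TA_i(a-c_i)-R_i^2$, with $A_i\succ0$. A linear term in the constraint can be removed by shifting $x$. We call $(D,f,q_1,\dots,q_k)$ the *data*. They are *diagonal* if $D$ and all $A_i$ are diagonal. SD data become diagonal after a linear change of variables.

**Definition 1** *A semidefinite representation of a set $X$ is a description*

$$X=\{x:\ \exists y\ \ M_l(x,y)\succeq0,\ l=1,\dots,L\},$$

*in which the $M_l$ are affine maps with symmetric matrix values. Its block size is the largest order of these matrices.*

Every conic quadratic representation can be rewritten with block size 2, by splitting each cone into three-dimensional ones [3].

### 2.2 Sums of squares

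Call a family of functions *uniform* if all its members are sums of squares of elements of one finite-dimensional space of functions. Sums and products of members of two uniform families again form uniform families. A single nonnegative function is uniform.

**Lemma 2** *Let $W_\varphi(a)$ be a symmetric matrix polynomial in $a$ of bounded degree, whose coefficients depend continuously on a parameter $\varphi$. Suppose that $W_{\bar\varphi}(\bar a)\succ0$. Then the functions $v^TW_\varphi v$, with $\varphi$ near $\bar\varphi$ and $v$ a vector of polynomials of bounded degree, form a uniform family on a neighborhood of $\bar a$.*

**Proof:** Write $W_\varphi=W_0+\sum_jW_j\chi_j$, where the $\chi_j$ are the nonconstant monomials in $(a-\bar a)/\varepsilon$. For small $\varepsilon$ and $\varphi$ near $\bar\varphi$ we have $W_0\succeq\sum_j\|W_j\|I$. Moreover,

$$W_\varphi=\Big(W_0-\sum_j\|W_j\|I\Big)+\sum_j\sum_{\pm}\frac{1\pm\chi_j}{2}\big(\|W_j\|I\pm W_j\big).$$

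All matrices in parentheses are positive semidefinite, and the fixed functions $1\pm\chi_j$ are nonnegative for $\|a-\bar a\|_\infty\le\varepsilon$. $\square$

### 2.3 An obstruction

Let $\Omega=[-1,1]^r$.

**Definition 3** *A set $X$ has property $(P_{r,d})$ if there are affine functions $\ell_{\tau,s}$, for small $\tau>0$ and $s\in\Omega$, that are nonnegative on $X$ and satisfy the following. For each nonnegative polynomial $p$ on $\mathbb R^r$ of degree at most $d$, there are points $x_\tau\in X$ such that $\ell_{\tau,s}(x_\tau)\to p(s)$ uniformly on $\Omega$ as $\tau\to0$.*

The next proof combines the factorization of [12], a rescaling as in [6], and the Ramsey argument of [1], which extends [11].

**Lemma 4** *A set with property $(P_{1,2m})$ has no semidefinite representation of block size at most $m$. A set with property $(P_{2,6})$ has no semidefinite representation.*

**Proof:** Suppose that $X$ has property $(P_{r,d})$ and a representation of block size at most $m$. Restrict the LMIs to the affine hull of their solution set, and compress each $M_l$ to its range at a relative interior point. The system is then strictly feasible. Add the block $M_0=1$. By conic duality there are matrices $Y^\tau_l(s)\succeq0$ such that

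$$\ell_{\tau,s}(x_\tau)=\sum_l\operatorname{tr}\big(Y^\tau_l(s)\,C^\tau_l(p)\big),$$

where $C_l^\tau(p)\succeq0$ is the value of $M_l$ at a lift of $x_\tau$.

We rescale these factors. Fix $l$ and $\tau$, and consider the seminorm $\|v\|_*=\sup_s(v^TY^\tau_l(s)v)^{1/2}$ on the subspace where it is finite. By John's theorem there is a linear map $E$ from this subspace to $\mathbb R^m$ with $\|Ev\|\le\|v\|_*\le\sqrt m\|Ev\|$. Hence $v^TY_l^\tau(s)v=(Ev)^T\tilde Y(s)Ev$ for some $0\preceq\tilde Y(s)\preceq mI$.

Write $C^\tau_l(p)=\sum_{i\le m}v_iv_i^T$. For small $\tau$ we have $\|v_i\|_*^2\le1+\max_\Omega p$. So we may replace the two factors by $\tilde Y(s)$ and $\sum_i(Ev_i)(Ev_i)^T$, which stay bounded as $\tau\to0$. Taking limits along an ultrafilter gives positive semidefinite $m\times m$ matrices with

$$p(s)=\sum_l\operatorname{tr}\big(Y_l(s)\,C_l(p)\big)\qquad\forall s\in\Omega,\tag{1}$$

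for every nonnegative $p$ of degree at most $d$. We distinguish the two cases.

- **Case I:** $r=1$, $d=2m$. By Ramsey's theorem there is an infinite set $\Omega'\subset\Omega$ with the following property. For each $l$ and each $F\subset\Omega'$ with at most $m+1$ elements, the dimension of $\sum_{s\in F}\operatorname{range}Y_l(s)$ depends only on $l$ and $|F|$. These dimensions are at most $m$, so they agree for two consecutive values of $|F|$. Therefore the ranges at any $m$ points $s_1,\dots,s_m$ of $\Omega'$ span the ranges at all its points. Take $p=\prod_i(s-s_i)^2$. By (1), $C_l(p)$ annihilates the range of each $Y_l(s_i)$. Then (1) gives $p=0$ on $\Omega'$, a contradiction.

- **Case II:** $r=2$, $d=6$. Let $\Sigma$ be the set of polynomials of degree at most 6 that have the form (1) on $\Omega$, for some matrices $C_l\succeq0$. The identity (1) amounts to finitely many linear equations, so $\Sigma$ has a semidefinite representation. A ternary sextic form is nonnegative if and only if its three dehomogenizations lie in $\Sigma$. Hence the cone of nonnegative ternary sextic forms has a semidefinite representation. Scheiderer [16] proved that it has none. $\square$

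## 3 The case of two ellipsoids

In this section $k=2$, $n\ge3$, $Z\neq\emptyset$, and

$$D=\operatorname{diag}(\delta_j),\qquad A_1=\operatorname{diag}(\alpha_j),\qquad A_2=\operatorname{diag}(\eta_j).$$

**Assumption 5 (general position)**

- *(G1) The centers $c_1$ and $c_2$ differ in every coordinate.*
- *(G2) Any three of the vectors $(\delta_j,\alpha_j,\eta_j)$ are linearly independent. The ratios $\delta_j/\alpha_j$ are distinct, and so are the ratios $\delta_j/\eta_j$.*
- *(G3) The gradients of $q_1$ and $q_2$ are linearly independent wherever $q_1=q_2=0$.*

Almost all diagonal data satisfy these conditions. For (G3) this follows from Sard's theorem, by varying the radii. Note that (G3) implies that $Z$ has interior points.

Let $\mathcal K$ be the cone of functions

$$\varphi(a)=-t\,a^TDa+b^Ta+\gamma,\qquad t\ge0,$$

that are nonnegative on $Z$.

### 3.1 The worst-case errors

We first show that a worst-case error is degenerate in at most one direction. The lemma refines Yuan's result that the Hessian of the Lagrangian has at most one negative eigenvalue [20]. Case II of the proof is akin to the third-order argument in [19].

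**Lemma 6** *Let Assumption 5 hold, and let $0\ne\varphi\in\mathcal K$. Then $\varphi$ has finitely many zeros in $Z$. Let $\bar a$ be one of them, with KKT multipliers $\lambda_1,\lambda_2\geq0$, and set*

$$J=\{i:\lambda_i>0\},\qquad H=-tD+\lambda_1A_1+\lambda_2A_2 .$$

*Then there is a polynomial $\pi$ with $\pi(\bar a)=0$ such that:*

1. *the gradients at $\bar a$ of $\pi$ and of the $q_i$, $i\in J$, are linearly independent, and $H$ is positive definite on their orthogonal complement;*
2. *if $q_i(\bar a)=0$ for some $i\notin J$, then $\pi=-q_i$.*

**Proof:** The multipliers exist by (G3), and

$$\varphi(\bar a+v)=v^THv-\lambda_1q_1(\bar a+v)-\lambda_2q_2(\bar a+v).\tag{2}$$

If $J$ were empty, (2) would give $t=0$ and $\varphi=0$. So $J\ne\emptyset$. If $t=0$, then $H\succ0$ and $\bar a$ is the only zero, and the lemma is immediate. Assume $t>0$.

The zeros at which both constraints are active satisfy

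$$\varphi=q_1=q_2=0,\qquad \operatorname{rank}(\nabla\varphi,\nabla q_1,\nabla q_2)\le2 .$$

If this system had infinitely many complex solutions, its solution set would have a point at infinity. This is a vector $0\ne\zeta\in\mathbb C^n$ with

$$\sum_j\zeta_j^2(\delta_j,\alpha_j,\eta_j)=0,\qquad\operatorname{rank}(D\zeta,A_1\zeta,A_2\zeta)\le2 .$$

By (G2), the second condition allows at most two nonzero entries of $\zeta$, and then the first allows none. The same argument, with two functions and rank at most one, covers the zeros with one active constraint. So there are finitely many zeros.

Let $T$ be the orthogonal complement of the active gradients at $\bar a$. Then $\dim T\geq1$, and $H\succeq0$ on $T$ by the second-order necessary conditions. Let $T_0=\{v\in T:v^THv=0\}$. It suffices to prove that $\dim T_0\le1$, and that $T_0=\{0\}$ if an active constraint has a zero multiplier. In the latter situation we take $\pi=-q_i$. Otherwise we take an affine $\pi$ whose gradient is not orthogonal to $T$, nor to $T_0$ if $T_0\neq\{0\}$.

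By (G1), no coordinate vector $v$ satisfies, for any scalar $\beta$, the two equations

$$\nabla q_i(\bar a)^Tv=-\beta\,v^TA_iv,\qquad i=1,2.\tag{3}$$

Write $H=\operatorname{diag}(h_j)$. We distinguish two cases.

- **Case I:** both multipliers are positive. If at most one $h_j$ is nonpositive, then $H$ is positive definite on a hyperplane, and $\dim T_0\le1$.

  Suppose that $h_j,h_l\le0$ with $j\neq l$. On the plane of these two coordinates, the cubic form
  $$(v^TA_1v)\,\nabla q_2(\bar a)^Tv-(v^TA_2v)\,\nabla q_1(\bar a)^Tv$$
  has a real zero $v\ne0$. This vector satisfies (3) for some $\beta$, so $v_jv_l\neq0$. If $\beta=0$, then $v\in T$. If $\beta\ne0$, then both constraints are active at $\bar a+\beta v$, and we use (2). Either way $v^THv\ge0$, and hence $h_j=h_l=0$.

  This holds for every such pair, so $H\succeq0$. By (G2), $H$ has exactly two zero entries on its diagonal. So $T_0$ lies in a coordinate plane. It contains no coordinate vector, by (3) with $\beta=0$. Hence $\dim T_0\le1$.

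- **Case II:** one multiplier is zero, say $\lambda_2=0$. The second-order conditions give $H\succeq0$ on at least half of the hyperplane $\nabla q_1(\bar a)^\perp$, and hence on all of it. So each $0\neq v\in T_0$ satisfies $Hv=\beta\nabla q_1(\bar a)$ for some $\beta$.

  Take a curve $\bar a+\varepsilon v+\varepsilon^2w+O(\varepsilon^3)$ on which the active constraints stay active. Then $\nabla q_1(\bar a)^Tw=-v^TA_1v$. By (2), the value of $\varphi$ on the curve is $-2\beta\varepsilon^3v^TA_1v+O(\varepsilon^4)$. This forces $\beta=0$, so $T_0\subseteq\ker H$.

  By (G2), $\ker H$ is contained in a coordinate axis. If $q_2$ is active, this axis is not in $T$, again by (3) with $\beta=0$. $\square$

### 3.2 Local certificates

We now let the multipliers depend polynomially on the one degenerate direction. At nondegenerate minima, certificates of this type go back to Marshall [14]; see also [13]. For convex hulls of curves, uniform certificates were obtained by Scheiderer [15].

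**Lemma 7** *Let Assumption 5 hold, and let $0\neq\bar\varphi\in\mathcal K$ and $\bar a\in Z$. Then the functions in $\mathcal K$ near $\bar\varphi$ form a uniform family on a neighborhood of $\bar a$ in $Z$.*

**Proof:** If $\bar\varphi(\bar a)>0$, apply Lemma 2. Otherwise take $J$, $H$ and $\pi$ from Lemma 6. Sums over $i$ below run over $J$. Consider the system

$$\nabla\varphi(a)+\sum_i\lambda_i\nabla q_i(a)+\mu\nabla\pi(a)=0,\qquad q_i(a)=0\ \ (i\in J),\qquad\pi(a)=s .$$

For $(\varphi,s)=(\bar\varphi,0)$ it is solved by $\bar a$, its KKT multipliers, and $\mu=0$. The Jacobian there is nonsingular by Lemma 6. So the system has an analytic solution $(a,\lambda,\mu)(\varphi,s)$ near $(\bar\varphi,0)$. Define $g(\varphi,s)=\varphi(a(\varphi,s))$.

Let $I=[0,\varepsilon]$ if $\pi$ is the negative of an active constraint, and $I=[-\varepsilon,\varepsilon]$ otherwise, with $\varepsilon$ small. Then $a(\varphi,s)\in Z$ for $s\in I$, and $\pi$ maps a neighborhood of $\bar a$ in $Z$ into $I$.

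Since $\bar\varphi$ has finitely many zeros in $Z$, the function $g(\bar\varphi,\cdot)$ is not identically zero. The Weierstrass preparation theorem gives $g=uP$. Here $P$ is a monic polynomial in $s$ with coefficients analytic in $\varphi$, the function $u$ is analytic, and $P(\bar\varphi,s)$ is a positive power of $s$. Since $g(\bar\varphi,\cdot)\geq0$ on $I$, we have $u(\bar\varphi,0)>0$. Thus $P\geq0$ on $I$ for all $\varphi\in\mathcal K$ near $\bar\varphi$. By the Markov–Lukács theorem, these polynomials form a uniform family on $I$.

Let $\tilde a,\tilde\lambda,\tilde\mu$ be the remainders of $a,\lambda,\mu$ under Weierstrass division by $P^2$. They are polynomials in $s$ with coefficients analytic in $\varphi$. Define the polynomial

$$L(y,s)=\varphi(y)+\sum_i\big(\tilde\lambda_i(s)+\kappa q_i(y)\big)q_i(y)+\tilde\mu(s)\big(\pi(y)-s\big)+\kappa\big(\pi(y)-s\big)^2,$$

and expand it in $v=y-\tilde a(s)$:

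$$L=L_0(s)+2L_1(s)^Tv+v^TW(v,s)v .$$

Modulo $P^2$ we have $L_0\equiv g$ and $L_1\equiv0$. By uniqueness of Weierstrass division,

$$L_0=Pw_0,\qquad L_1=Pw_1,$$

where $w_0$ and $w_1$ are polynomial in $s$ with coefficients analytic in $\varphi$. Moreover, $w_0(\bar\varphi,0)=u(\bar\varphi,0)>0$.

At the base point,

$$W=H+\kappa\Big(\sum_i\nabla q_i\nabla q_i^T+\nabla\pi\nabla\pi^T\Big).$$

By Lemma 6 we can fix a large $\kappa$ and a small $\omega>0$ such that this matrix minus $\omega\,\mathrm{Id}$ is positive definite. Substituting $y=a$ and $s=\pi(a)$, we obtain

$$\varphi(a)=P\cdot\big[w_0-\omega^{-1}P\|w_1\|^2\big]+\omega\|v+\omega^{-1}Pw_1\|^2+v^T\big[W-\omega\,\mathrm{Id}\big]v+\sum_i\big[\tilde\lambda_i+\kappa q_i\big](-q_i).$$

All expressions here are polynomials in $a$ of bounded degree, with coefficients continuous in $\varphi$. Those in square brackets are positive, or positive definite, at $(\bar\varphi,\bar a)$, so Lemma 2 applies to them. The factors $P$ form a uniform family, and the $-q_i$ are fixed nonnegative functions on $Z$. $\square$

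### 3.3 An S-lemma for three diagonal forms

**Theorem 8** *Let $n\geq3$, and let the data be diagonal, with two ellipsoids that satisfy Assumption 5. Then $\mathcal K$ and $X$ have semidefinite representations.*

**Proof:** By Lemma 7, the product of $Z$ and the unit sphere of $\mathcal K$ is covered by finitely many product neighborhoods, each with its own finite-dimensional space of functions. Partition $Z$ into the atoms generated by the finitely many neighborhoods in $Z$. Multiply the functions in these spaces by the indicator functions of the atoms on which they are defined. This gives one finite vector $U$ of functions on $Z$, such that every $\varphi\in\mathcal K$ satisfies

$$\varphi=U^TCU\ \text{ on }Z\quad\text{for some }C\succeq0 .$$

Conversely, this identity implies $\varphi\ge0$ on $Z$. It amounts to finitely many linear equations in $(t,b,\gamma,C)$, and together with $t\ge0$ it represents $\mathcal K$.

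Finally, $x\in X$ if and only if there is a $\gamma\le f-x^TDx$ such that $(t,b,\gamma)=(1,-2Dx,\gamma)$ defines an element of $\mathcal K$. $\square$

The last step is also valid when $f$ is a variable. So the theorem covers the worst case of a quadratic objective as well.

## 4 Lower bounds for two and three ellipsoids

### 4.1 A diagonal constraint with a flat worst case

Let $r\in\{1,2\}$. Take *nodes* $(\xi_j,t_j)\in\mathbb R^r\times(0,\infty)$ and *weights* $\rho_j>0$, for $j=1,\dots,N$. For $s\in\mathbb R^r$ define

$$h_j(s)=\|s-\xi_j\|^2+t_j^2,\qquad \psi_j(s)=\frac{(s-\xi_j,\ t_j)}{h_j(s)},\qquad \Delta(s)=1-\sum_j\frac{\rho_j}{h_j(s)} .$$

The error vector is $a=(s,z_1,\dots,z_N)$, with $z_j=(u_j,w_j)\in\mathbb R^r\times\mathbb R$. Thus $n=r+N(r+1)$. The following quadratic functions have diagonal Hessians:

$$b_0=\sum_j\rho_j\|z_j\|^2-1,\qquad b=s-\sum_j\rho_j\big(\|z_j\|^2\xi_j+u_j\big),$$

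$$G=-\|s\|^2+\sum_j\rho_j\big(h_j(0)\|z_j\|^2+2\xi_j^Tu_j-2t_jw_j+1\big)-Kb_0 .$$

Here $K$ is a large constant. Since $\|\psi_j\|^2=1/h_j$, expanding the squares gives

$$S:=\sum_j\rho_jh_j(s)\|z_j-\psi_j(s)\|^2=G+(K+\|s\|^2)b_0+2s^Tb.\tag{4}$$

Let $v_1,\dots,v_{r+1}\in\mathbb R^r$ be affinely independent with sum zero, and set

$$q_i=b_0-G+v_i^Tb,\qquad i=1,\dots,r+1 .$$

Define $\lambda_i(s)$ by $\sum_i\lambda_i=K+\|s\|^2$ and $\sum_i\lambda_iv_i=2s$. For large $K$, all $\lambda_i(s)$ are positive on $\mathbb R^r$, and $-G$ and the $q_i$ are strictly convex. We can then write

$$G(a)=f-(a-a_0)^TD(a-a_0),$$

with $D\succ0$ diagonal and $a_0=O(1/K)$. This defines diagonal data $\theta_0=(D,f,q_1,\dots,q_{r+1})$. From (4) we obtain the key identity

$$(1+K+\|s\|^2)\,G=S-\sum_i\lambda_i(s)q_i.\tag{5}$$

Hence $G\ge0$ on $Z$, which means that $\bar x=-a_0$ belongs to $X$.

At the point $\Gamma(s)=(s,\psi_1(s),\dots,\psi_N(s))$ we have $S=0$, $b_0=-\Delta$ and $b=\Delta s$. Therefore

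$$q_i(\Gamma(s))=\big(\|s\|^2+v_i^Ts-K-1\big)\Delta(s).\tag{6}$$

The factors in parentheses cannot all vanish. So by (5), the zeros of $G$ in $Z$ are exactly the points $\Gamma(s)$ with $\Delta(s)=0$.

**Example.** Take $r=1$, $t_j=1$, $\rho_j=2$, and $\xi_j$ far apart. Then $\Delta$ has $2N$ real zeros. So a diagonal constraint in dimension $2N+1$ can have $2N$ isolated worst-case errors in two ellipsoids. $\square$

We next make many such zeros coalesce. Fix $d\geq1$ and put $\nu=2d+3$. Let $\mathcal P$ be the space of polynomials in $s$ of degree less than $\nu$. The *jet* of a function is its Taylor polynomial at 0 in $\mathcal P$.

**Lemma 9** *There are nodes and weights, with $N\le d+1+2(\dim\mathcal P-1)$, such that:*

1. *$\Delta(s)=O(\|s\|^\nu)$;*
2. *the jets of $1$ and of the functions $1/h_j$ span $\mathcal P$;*
3. *some linear combination of $1$ and the $1/h_j$ has jet $\|s\|^{2d+2}$ and is positive for $s\neq0$.*

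**Proof:** We claim that, modulo constants, the jets of the functions $1/(\|s-\xi\|^2+1)$, $\xi\in\mathbb R^r$, generate $\mathcal P$ as a convex cone. If not, they lie in a half-space. Then there is a polynomial $p\ne0$ without constant term such that

$$\chi(\xi)=p(\partial)\,\frac1{1+\|\xi\|^2}\ \ge0\qquad\forall \xi.$$

Every derivative of positive order of $1/(1+\|\xi\|^2)$ is $O(\|\xi\|^{-3})$. As $r\le2$, it is integrable, with integral zero. Hence $\chi=0$.

Let $p_e$ be the leading homogeneous part of $p$, of degree $e$. The polynomial $(1+\|\xi\|^2)^{e+1}\chi$ is congruent to $(-2)^ee!\,p_e$ modulo $1+\|\xi\|^2$. But $1+\|\xi\|^2$ divides no nonzero homogeneous polynomial. This proves the claim.

Take the nodes $(0,1),\dots,(0,d+1)$, together with $\dim\mathcal P-1$ nodes that ensure statement 2. Give all of them weight one. Statement 3 follows from the partial fraction expansion in $\|s\|^2$ of

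$$\prod_{t=1}^{d+1}\frac{t^2\|s\|^2}{\|s\|^2+t^2}.$$

By the claim and Carathéodory's theorem, at most $\dim\mathcal P-1$ further nodes with positive weights make the jet of $\sum_j\rho_j/h_j$ constant. Repeated nodes are allowed. Scale all weights so that this constant is one. $\square$

### 4.2 Perturbing the flat worst case

We use the nodes and weights of Lemma 9. The affine function $L_0(a)=1-\sum_j\rho_jw_j/t_j$ satisfies $L_0(\Gamma(s))=\Delta(s)$. We take $K$ so large that also $L_0(a_0)\ne0$.

For arbitrary data $\theta$, we write $Z_\theta$ and $X_\theta$ for the associated sets, and put $G_{\theta,x}(a)=f-(x+a)^TD(x+a)$. Thus $G=G_{\theta_0,\bar x}$.

**Theorem 10** *For all data $\theta$ near $\theta_0$, diagonal or not, $X_\theta$ has property $(P_{r,d})$.*

**Proof:** The proof has four steps.

*Step 1: reduction to $r$ variables.* Let $\bar a=\Gamma(0)$. By (4), at $\bar a$ we have

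$$\nabla_{z_1}q_i=\nabla_{z_1}\big((K+1)b_0+v_i^Tb\big).$$

These $r+1$ vectors are linearly independent. Indeed, a dependence gives $(\mu,\beta)\ne0$ with $\nabla_{z_1}(\mu b_0-\beta^Tb)=0$, that is,

$$2(\mu+\beta^T\xi_1)\psi_1(0)+(\beta,0)=0 .$$

The last coordinate gives $\mu+\beta^T\xi_1=0$. Then $\beta=0$ and $\mu=0$, a contradiction.

Hence, for $\theta$ near $\theta_0$, the functions

$$s,\qquad y=(z_j-\psi_j(s))_{j\ge2},\qquad\sigma_i=-q_i(a)$$

are analytic coordinates near $\bar a$, and $Z_\theta$ is given there by $\sigma\ge0$. By (5), at $\bar a$ we have $\partial G/\partial\sigma_i>0$, $\nabla_yG=0$ and $\nabla_y^2G\succ0$.

So for $(\theta,x)$ near $(\theta_0,\bar x)$ and small $s$, the function $G_{\theta,x}$ has a unique local minimizer in $(y,\sigma)$ subject to $\sigma\ge0$. We call it $a_{\theta,x}(s)$. It has $\sigma=0$, is critical in $y$, and is analytic in $(\theta,x,s)$. Moreover, there is an open ball $U$ around $\bar a$ such that

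$$G_{\theta,x}(a)\ \ge\ g_{\theta,x}(s):=G_{\theta,x}(a_{\theta,x}(s))\qquad\forall a=(s,z)\in Z_\theta\cap U.\tag{7}$$

Now take $(\theta,x)=(\theta_0,\bar x)$. By (6) and Lemma 9, the point with coordinates $(s,0,0)$ is $\Gamma(s)+O(\|s\|^\nu)$. Using (5), first at this point and then at the minimizer, we obtain

$$0\le g_{\theta_0,\bar x}(s)=O(\|s\|^{2\nu}),\qquad a_{\theta_0,\bar x}(s)=\Gamma(s)+O(\|s\|^\nu).\tag{8}$$

*Step 2: prescribing the jet.* The derivative of $g_{\theta_0,x}(s)$ at $\bar x$ in a direction $\dot x$ is $L(a_{\theta_0,\bar x}(s))$, where

$$L(a)=-2\dot x^TD(a-a_0).$$

Every affine function that vanishes at $a_0$ arises in this way. By (8), the derivative has the same jet as $L(\Gamma(s))$.

On $\Gamma(s)$ we have $w_j/t_j=1/h_j(s)$. By Lemma 9, affine functions therefore produce every jet. We can make such a function vanish at $a_0$ by subtracting a multiple of $L_0$. This changes neither its jet nor its values at the zeros of $G$ in $Z$. In particular, some direction $\dot x^*$ gives a function $L^*$ that has jet $\|s\|^{2d+2}$ and is positive at all zeros of $G$ in $Z$ other than $\bar a$.

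Thus the map from $x$ to the jet of $g_{\theta_0,x}$ is a submersion at $\bar x$. Choose a right inverse of its derivative that maps $\|s\|^{2d+2}$ to $\dot x^*$. The implicit function theorem gives an analytic map $x(\theta,P)$, for $(\theta,P)$ near $(\theta_0,0)$, such that $g_{\theta,x(\theta,P)}$ has jet $P$. It satisfies $x(\theta_0,0)=\bar x$, and its derivative in $P$ there is the chosen right inverse.

The remainder $g_{\theta,x(\theta,P)}-P$ is analytic in all variables and vanishes to order $\nu$ in $s$. At $(\theta_0,0)$ it is nonnegative by (8). Hence, for a constant $C$,

$$g_{\theta,x(\theta,P)}(s)\ge P(s)-C\big(\|\theta-\theta_0\|+\|P\|\big)\|s\|^\nu.\tag{9}$$

*Step 3: feasibility.* Let $P_0=\eta\|s\|^{2d+2}$, with $\eta>0$ small. Let $Q\in\mathcal P$ be a nonnegative polynomial with $\|\theta-\theta_0\|+\|Q\|\le\eta$. By (9),

$$g_{\theta,x(\theta,P_0+Q)}(s)\ge\eta\|s\|^{2d+2}\big(1-C'\|s\|\big),$$

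where $C'$ does not depend on $\eta$. Shrink $U$ so that $C'\|s\|\le1$ on $U$. Then (7) shows that $x(\theta,P_0+Q)$ satisfies the constraint for all errors in $Z_\theta\cap U$.

On the compact set $Z_{\theta_0}\setminus U$ we have

$$G_{\theta_0,x(\theta_0,P_0)}=G+\eta L^*+O(\eta^2).$$

On this set $G\geq0$, and $L^*>0$ wherever $G=0$. So we can fix $\eta$ for which the right-hand side is strictly positive there. By compactness, positivity persists on $Z_\theta\setminus U$ under small changes of $\theta$ and $P$. We conclude that

$$x(\theta,P_0+Q)\in X_\theta\tag{10}$$

for all $\theta$ near $\theta_0$ and all sufficiently small nonnegative $Q\in\mathcal P$.

*Step 4: the limit.* Fix such a $\theta$, and let $x_0=x(\theta,P_0)$. The function

$$\ell_s(x)=G_{\theta,x}(a_{\theta,x_0}(s))+(x-x_0)^TD(x-x_0)$$

is affine in $x$ and nonnegative on $X_\theta$. Given a nonnegative polynomial $p$ of degree at most $d$, set

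$$Q_\tau(s)=\tau^{2d+1}p(s/\tau),\qquad x_\tau=x(\theta,P_0+Q_\tau).$$

The coefficients of $Q_\tau$ are $O(\tau^{d+1})$. Hence $x_\tau-x_0=O(\tau^{d+1})$, and $x_\tau\in X_\theta$ for small $\tau$ by (10).

The points $a_{\theta,x_0}(s)$ and $a_{\theta,x_\tau}(s)$ differ only in $y$, by $O(\tau^{d+1})$, and the second is critical in $y$ for $G_{\theta,x_\tau}$. Therefore

$$\ell_s(x_\tau)=g_{\theta,x_\tau}(s)+O(\tau^{2d+2}).$$

Since $g_{\theta,x_\tau}$ has jet $P_0+Q_\tau$, we obtain

$$\tau^{-(2d+1)}\ell_{\tau s}(x_\tau)=p(s)+O(\tau)\qquad\text{uniformly for }s\in\Omega .$$

This is property $(P_{r,d})$. $\square$

### 4.3 Consequences for the robust counterpart

**Theorem 11** *For every $m\ge1$ there are $n\le20m+11$ and an open set of data with two ellipsoids in $\mathbb R^n$, for which $X$ has no semidefinite representation of block size at most $m$. This set contains diagonal data that satisfy Assumption 5. For $m\ge2$, these data have an RC that is semidefinite representable but not conic quadratic representable.*

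**Proof:** Apply Theorem 10 and Lemma 4 with $r=1$ and $d=2m$. Lemma 9 gives $N\le5(d+1)$, so $n=2N+1\le20m+11$. The open set contains the diagonal data $\theta_0$. Hence it contains diagonal data in general position, to which Theorem 8 applies. $\square$

Note that by (5) both multipliers are positive at $\bar a$, so Theorem 11 does not conflict with the result proved in [2] under its Assumption 7.

**Theorem 12** *There are $n\le737$ and an open set of data with three ellipsoids in $\mathbb R^n$, containing diagonal data, for which $X$ has no semidefinite representation.*

**Proof:** Apply Theorem 10 and Lemma 4 with $r=2$ and $d=6$. Here $\dim\mathcal P=120$, so $N\le245$ and $n=3N+2\le737$. $\square$

In both theorems $Z$ has interior points. Translating $Z$ only translates $X$, so we may assume that the zero error is one of them.

## 5 Concluding remarks

For SD data in general position, the number of ellipsoids determines which kind of exact RC can be guaranteed. One ellipsoid gives a conic quadratic system. Two give a semidefinite system, whose blocks must in the worst case grow at least linearly with the dimension. With three, even a semidefinite system can fail to exist.

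Two questions remain open here. The first is whether Assumption 5 can be dropped from Theorem 8. If the centers agree in a coordinate, Lemma 6 no longer excludes two degenerate directions, and the one-variable division in Lemma 7 does not apply. The second concerns size. The proof of Theorem 8 uses compactness, and we do not know whether a representation of size polynomial in $n$ exists.

## References

[1] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM Journal on Applied Algebra and Geometry*, 3, 128–151, 2019.

[2] A. Ben-Tal, D. den Hertog. Immunizing conic quadratic optimization problems against implementation errors. CentER Discussion Paper 2011-060, Tilburg University, 2011.

[3] A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 193–205, 2001.

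[4] D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM Journal on Optimization*, 26, 488–498, 2016.

[5] G. Blekherman, A. Dunbar. A topological approach to simple descriptions of convex hulls of sets defined by three quadrics. arXiv:2405.18282, 2024.

[6] J. Briët, D. Dadush, S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 153, 179–199, 2015.

[7] S. Burer. A slightly lifted convex relaxation for nonconvex quadratic programming with ball constraints. *Mathematical Programming*, 211, 157–179, 2025.

[8] S. Burer, K.M. Anstreicher. Applications of the Lorentz positive cone in nonconvex quadratic optimization. arXiv:2609.32017, 2026.

[9] S. Burer, Y. Ye. Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs. *Mathematical Programming*, 181, 1–17, 2020.

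[10] S.S. Dey, G. Muñoz, F. Serrano. On obtaining the convex hull of quadratic inequalities via aggregations. *SIAM Journal on Optimization*, 32, 659–686, 2022.

[11] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming*, 175, 109–118, 2019.

[12] J. Gouveia, P.A. Parrilo, R.R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38, 248–264, 2013.

[13] J.W. Helton, J. Nie. Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. *SIAM Journal on Optimization*, 20, 759–791, 2009.

[14] M. Marshall. Representations of non-negative polynomials, degree bounds and applications to optimization. *Canadian Journal of Mathematics*, 61, 205–221, 2009.

[15] C. Scheiderer. Semidefinite representation for convex hulls of real algebraic curves. *SIAM Journal on Applied Algebra and Geometry*, 2, 1–25, 2018.

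[16] C. Scheiderer. Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry*, 2, 26–44, 2018.

[17] J.F. Sturm, S. Zhang. On cones of nonnegative quadratic functions. *Mathematics of Operations Research*, 28, 246–267, 2003.

[18] A.L. Wang, F. Kılınç-Karzan. On the tightness of SDP relaxations of QCQPs. *Mathematical Programming*, 193, 33–73, 2022.

[19] J. Wang, Y. Xia. Closing the gap between necessary and sufficient conditions for local nonglobal minimizer of trust region subproblem. *SIAM Journal on Optimization*, 30, 1980–1995, 2020.

[20] Y. Yuan. On a subproblem of trust region algorithms for constrained optimization. *Mathematical Programming*, 47, 53–63, 1990.
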